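# How much can Šidák-type precedence–exceedance tests be improved?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Šidák-type two-sample test adds a precedence count and an exceedance count, with thresholds placed $r$ and $s$ observations in from the sample extremes. We ask how much power can be added to it without raising its size or losing power at any stochastically ordered alternative. For $r=s=0$, the non-randomized test cannot be improved, even by tests that are not based on ranks. For $r,s\ge1$, and all sample sizes and critical values in an explicit range, it is inadmissible: we construct a randomized rank test of the same size that is at least as powerful at every pair of continuous distributions, and strictly more powerful at every pair of distinct distributions with a common support. The largest possible gain at a local Lehmann alternative has exact order $r^{-1/4}$, uniformly in $r\ge1$. This last result assumes large samples of comparable size, a common trimming proportion bounded away from $1/2$, and a test size that is at most $1/4$ and bounded away from zero.

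*AMS Subject Classification:* 62G10; 62C15; 62G30

## 1. Introduction

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent samples with continuous distribution functions $F$ and $G$, and put $N=m+n$. We consider tests of $H_0:F=G$ against

$$H_A:\ F\ge G,\quad F\ne G. \tag{1}$$

Under $H_A$, the lowest observations tend to be $X$'s and the highest tend to be $Y$'s. Šidák and Vondráček [1] added the length of the initial run of $X$'s to that of the final run of $Y$'s. Tukey's quick test [2] is a close relative. Hájek and Šidák [3] showed that the sum has a local optimality property among rank tests for a shift of the uniform distribution.

One stray observation can destroy either run. Stoimenova and Balakrishnan [4] therefore moved the thresholds inwards. Their Šidák-type test rejects for large values of

$$V=A_s+B_r,\qquad A_s=\#\{j:Y_j>X_{(m-s)}\},\qquad B_r=\#\{i:X_i<Y_{(r+1)}\}, \tag{2}$$

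with $r=[\rho n]$ and $s=[\rho m]$. They found the exact law of $V$ under $H_0$ and under Lehmann alternatives, and their tables show that moderate trimming often raises the power.

In this paper we determine how far these tests can be improved with no loss anywhere in $H_A$. The non-randomized untrimmed test cannot be improved at all. Once $r,s\ge1$, the test is inadmissible, apart from very small samples and extreme critical values, which we do not treat. Under the large-sample conditions (6) below, the greatest gain at a local Lehmann alternative lies between two constant multiples of $r^{-1/4}$. Thus the gain stays bounded away from zero if a fixed positive number of observations is trimmed at each end, and it has order $N^{-1/4}$ if a fixed proportion is trimmed.

Later work on these tests has compared the power of particular statistics. For example, the maximal-count version of Chakraborty, Cui and Xie [5] does better than $V$ at some alternatives and worse at others. For other rank tests, Li [6] proved admissibility results covering the Wilcoxon, Savage and median tests, and Eplett [7] showed that linear rank tests are inadmissible under the asymptotic criterion of Bahadur efficiency. The exponent $1/4$ comes from the remainder in the quantile representation of Bahadur [8] and Kiefer [9]. A related effect in estimation is the deficiency of sample quantiles at smooth distributions; see Falk [10]. We know of no earlier finite-sample domination of the Šidák-type tests, and of no bound on its possible size.

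Section 2 constructs the improved tests. Section 3 gives the finite-sample results, and Section 4 gives the matching bounds on the gain. Section 5 comments on their scope. All proofs are in the Appendix.

## 2. The proposed tests

A *$V$-test* $\phi$ is a nondecreasing $[0,1]$-valued function of the integer $V$ that randomizes at no more than one value. This covers both the randomized and the non-randomized tests of [4]. Let $\alpha$ be its size, and let its *critical value* $c$ be the least integer with $\phi(c)\ge1/2$. Then

$$\phi(c)-\phi(c-1)\ge\tfrac12,\qquad \phi(c-2)=0,\qquad \phi(c+1)=1. \tag{3}$$

Write $\beta_\psi(F,G)$ for the power of a test $\psi$. We say that $\psi$ is *as good as* $\phi$ if $\beta_\psi\le\alpha$ on $H_0$ and $\beta_\psi\ge\beta_\phi$ on $H_A$. The *available gain* at $(F,G)$ is

$$\Delta(F,G)=\sup\{\beta_\psi(F,G)-\beta_\phi(F,G):\ \psi\text{ is as good as }\phi\}. \tag{4}$$

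The supremum is over all tests, whether or not they use only ranks. The test $\phi$ is admissible if $\Delta=0$ throughout $H_A$.

Record the pooled ordered sample as a word with $m$ letters $X$ and $n$ letters $Y$. Divide its positions, from left to right, into

$$\text{block 1},\quad\text{left window},\quad\text{block 2},\quad\text{right window},\quad\text{block 3},$$

of fixed lengths $L_1,\ell,L_2,\ell,L_3$, with $\ell\ge2$. A *cell* $W$ is the set of words that have prescribed subwords $u,v$ in the two windows, and have $x_j$ letters $X$ and $y_j$ letters $Y$ in block $j$.

Fix positive integers $d_1,d_3$. The *neighbours* $W^+$ and $W^-$ of $W$ have the same windows as $W$, and their $X$-counts are

$$x_1\pm d_1,\qquad x_2\mp(d_1+d_3),\qquad x_3\pm d_3 .$$

Passing to a neighbour tends to raise one of $A_s,B_r$ and to lower the other. We call $W$ a *peak* if both neighbours are nonempty, $V\ge c$ on $W$, and $V<c$ on $W^+\cup W^-$.

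For a family $\mathcal P$ of peaks, define

$$\psi=\phi+\varepsilon\sum_{W\in\mathcal P}\left\{\frac{|W|}{|W^+|}\,\chi 1_{W^+}+\frac{|W|}{|W^-|}\,\chi 1_{W^-}-2\cdot1_W\right\}. \tag{5}$$

We use two choices of the weight $\chi$.

- The *plain weight* is $\chi=1$.
- For the *sign weight*, draw at random $\mu=\min(x_2,y_2)$ disjoint $(X,Y)$ pairs from block 2, and let $D$ count the pairs with $X<Y$. Then $\chi$ is the probability, given the word, that $|D-\mu/2|\ge\sqrt\mu/2$, divided by the probability of the same event for a binomial$(\mu,1/2)$ variable. This weight is bounded by an absolute constant.

Let $\kappa\ge1$ bound all the ratios $|W|/|W^\pm|$. A cell is a neighbour of at most two peaks, so $0\le\psi\le1$ whenever $0<\varepsilon\le1/(4\kappa\max\chi)$.

**Theorem 2.1.** *For either weight and any $\varepsilon>0$ with $0\le\psi\le1$, the rank test (5) has size $\alpha$, and $\beta_\psi(F,G)\ge\beta_\phi(F,G)$ for all continuous $F$ and $G$.*

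**Example 1.** Let $m=n=10$ and $r=s=1$, and let $\phi$ reject when $V\ge10$. Table 1 shows a peak for $d_1=d_3=1$. Letters in braces may appear in any order.

*Table 1. A peak and its neighbours, with the plain weight and $\varepsilon=1/15$.*

| Cell | Words | Number | $V$ | $\phi$ | $\psi$ |
|---|---|---|---|---|---|
| $W$ | $\{X^4Y\}\ XYY\ \{X^2Y^2\}\ XXY\ \{XY^4\}$ | 150 | 10 | 1 | 13/15 |
| $W^+$ | $\{X^5\}\ XYY\ \{Y^4\}\ XXY\ \{X^2Y^3\}$ | 10 | $\le9$ | 0 | 1 |
| $W^-$ | $\{X^3Y^2\}\ XYY\ \{X^4\}\ XXY\ \{Y^5\}$ | 10 | $\le9$ | 0 | 1 |

The two tests agree on all other words. They have the same size, and $\psi$ is never less powerful than $\phi$.

## 3. Finite-sample results

### 3.1. Extreme thresholds

**Theorem 3.1.** *Let $r=s=0$ and $1\le c\le N$, and let $\phi=1\{V\ge c\}$. Every test that is as good as $\phi$ has the same power as $\phi$ at all continuous $F,G$. In particular, $\phi$ is admissible among all tests.*

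The proof uses nearly disjoint uniform distributions, as does the argument for rank tests in [3].

### 3.2. Trimmed thresholds

Trimming one observation at each end reverses this conclusion. The improved test can also be kept valid for the larger null hypothesis $F\le G$.

**Theorem 3.2.** *Let $r,s\ge1$, $m\ge s+6$ and $n\ge r+6$. Let $\phi$ be a $V$-test with $4\le c\le N-r-s-8$. There is a randomized rank test $\psi$ of size $\alpha$ such that*

1. *$\beta_\psi\ge\beta_\phi$ for all continuous $F,G$;*
2. *$\beta_\psi>\beta_\phi$ whenever $F\ne G$ and $F,G$ have the same support;*
3. *$\beta_\psi\le\alpha$ whenever $F\le G$.*

*In particular, $\phi$ is inadmissible.*

## 4. Power under local alternatives

Fix $M\ge4$ and $0<\gamma<1/6$. Throughout this section, $\phi$ is a $V$-test satisfying

$$r=[\rho n]\ge1,\quad s=[\rho m]\ge1,\quad \rho\le\tfrac12-3\gamma,\quad \frac1M\le\frac mn\le M,\quad \frac1M\le\alpha\le\frac14 . \tag{6}$$

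The proportion $\rho$ may depend on $N$. Unless stated otherwise, the constants $C$ and $N_0$ depend only on $M$ and $\gamma$.

### 4.1. A bound for all tests

Call a pair $(F,G)$ *local* if $F$ and $G$ have densities $f$ and $g$ with respect to some continuous distribution $H$, and

$$\int f^3\,dH\le1+\frac MN,\qquad \int g^3\,dH\le1+\frac MN. \tag{7}$$

**Theorem 4.1.** *Under (6), $\Delta(F,G)\le Cr^{-1/4}$ for every local pair $(F,G)$.*

### 4.2. A test attaining the bound

Consider alternatives with $dG/dF=g(F)$, where $g$ is nondecreasing on $(0,1)$ and

$$\int_0^1g^3\le1+\frac MN,\qquad \int_0^1\log^2g\le\frac MN,\qquad g(\tfrac12+\gamma)-g(\tfrac12-\gamma)\ge\frac1{M\sqrt N}. \tag{8}$$

These pairs are local and belong to $H_A$.

**Theorem 4.2.** *Assume (6) and $N\ge N_0$. There is a single randomized rank test $\psi$ of size $\alpha$ such that $\beta_\psi\ge\beta_\phi$ for all continuous $F,G$, and $\beta_\psi-\beta_\phi\ge C^{-1}r^{-1/4}$ at every alternative in (8). At these alternatives, therefore,*

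$$C^{-1}r^{-1/4}\le\Delta(F,G)\le Cr^{-1/4}.$$

### 4.3. Lehmann alternatives

Fix $\theta>0$, and take the Lehmann alternative studied in [4]:

$$G=1-(1-F)^{1/\eta},\qquad \eta=1+\theta/\sqrt N. \tag{9}$$

Here $g(x)=\eta^{-1}(1-x)^{1/\eta-1}$. For large $N$ we have $\int g^3=\{\eta^2(3-2\eta)\}^{-1}=1+O(1/N)$ and $\int\log^2g=O(1/N)$, and the difference in (8) has order $N^{-1/2}$. Hence Theorem 4.2 applies once $M$ is large enough in terms of $\theta$ and $\gamma$.

The test of Theorem 4.2 uses the sign weight, and we claim its level only for $H_0:F=G$. For a fixed proportion and $m\ge n$, as in the tables of [4], the same order is attained with the level held on all of $F\le G$.

**Theorem 4.3.** *Fix $\rho\in(0,1/2)$ and $\theta>0$, and assume (6) and $m\ge n$. For $N\ge N_0$ there is a randomized rank test $\psi$ such that*

1. *$\beta_\psi\ge\beta_\phi$ for all continuous $F,G$;*
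2. *$\beta_\psi\le\alpha$ whenever $F\le G$;*
3. *$\beta_\psi-\beta_\phi\ge C^{-1}N^{-1/4}$ at the alternative (9).*

*Here $C$ and $N_0$ may also depend on $\rho$ and $\theta$.*

## 5. Discussion

### 5.1. Remark on the role of the sum

The construction needs both counts. A single precedence test rejects when at least $c$ of the first $c+r$ letters are $X$'s, which is a linear condition on the letters. At each position, the frequency of $X$ in a cell is the average of its frequencies in the two neighbours. A linear rejection rule therefore has no peaks. The sum $A_s+B_r$ is only approximately linear, and its error, of order $r^{1/4}$ against a standard deviation of order $r^{1/2}$, produces peaks of total probability at least of order $r^{-1/4}$.

### 5.2. Comparative comments

Theorem 4.1 bears on power comparisons such as those in [4, 5]. Under (6), any level-$\alpha$ competitor that beats the $V$-test by more than $Cr^{-1/4}$ at one local alternative must lose to it somewhere in $H_A$.

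We have determined the order of the gain but not its constant. The constants in our constructions are small, so the tests (5) are not offered as practical replacements. The case in which exactly one of $r,s$ is zero, which cannot arise in [4] when $m=n$, remains open.

## Appendix. Proofs of Theorems

Put $\lambda=m/N$ and $\bar\lambda=n/N$. Under $P_0$ both samples are uniform on $(0,1)$. The word is then uniformly distributed and independent of the pooled order statistics $U_{(1)}<\dots<U_{(N)}$.

For rank tests, we may transform the data by $\lambda F+\bar\lambda G$. On this *pooled scale*, $F$ and $G$ have densities on $(0,1)$ with $\lambda f+\bar\lambda g=1$. The value of $C$ may change from line to line, and $a\asymp b$ means $C^{-1}\le a/b\le C$.

### Proof of Theorem 2.1

Let $F,G$ have densities $f,g$ on $(0,1)$. Let $T_1<T_2<T_3<T_4$ be the pooled order statistics at the ends of the two windows. Let $f_j,g_j$ be the averages of $f,g$ over

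$$I_1=(0,T_1),\qquad I_2=(T_2,T_3),\qquad I_3=(T_4,1).$$

For a cell $W$, put $Z_W=\prod_{j=1}^3f_j^{x_j}g_j^{y_j}$. Let $\Pi_{u,v}$ be the product, over the window positions $i$, of $f(U_{(i)})$ or $g(U_{(i)})$ according to the letter at $i$.

Under $P_0$, given $W$ and the window observations, block $j$ consists of independent uniform samples on $I_j$ of sizes $x_j$ and $y_j$. Averaging the likelihood ratio over them gives a form of Hoeffding's formula [11]: for any function $h\ge0$ of $T=(T_1,\dots,T_4)$,

$$E_{F,G}[h(T)1_W]=P_0(W)\,E_0[h(T)\,\Pi_{u,v}Z_W]. \tag{A1}$$

The counts of $W$ are the averages of those of its neighbours, so $Z_{W^+}Z_{W^-}=Z_W^2$. Hence

$$\beta_\psi-\beta_\phi=\varepsilon\Gamma+\varepsilon\sum_{W\in\mathcal P}\sum_\pm\frac{|W|}{|W^\pm|}E_{F,G}[(\chi-1)1_{W^\pm}], \tag{A2}$$

where

$$\Gamma=\sum_{W\in\mathcal P}P_0(W)\,E_0\Big[\Pi_{u,v}\big(Z_{W^+}^{1/2}-Z_{W^-}^{1/2}\big)^2\Big]\ge0. \tag{A3}$$

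For the sign weight we use Lehmann's device of obtaining an unbiased test from disjoint pairs [12]. Given the cell and the window observations, $D$ is binomial$(\mu,p)$ with $p=P(X<Y\mid X,Y\in I_2)$. The power of a symmetric two-sided binomial test is nondecreasing in $|p-1/2|$. The conditional mean of $\chi$ is therefore at least 1.

Both terms in (A2) are thus nonnegative, and both vanish when $F=G$. ∎

### Proof of Theorem 3.1

Let $\psi$ be as good as $\phi$, and fix a continuous $H$. Composing the tests with $H^{-1}$, we may take $H$ to be uniform. For rationals $0<a<b<1$ and $0<\varepsilon<1/2$, the pair

$$F_\varepsilon=(1-\varepsilon)U(0,a)+\varepsilon U(a,b),\qquad G_\varepsilon=\varepsilon U(a,b)+(1-\varepsilon)U(b,1)$$

satisfies $F_\varepsilon>G_\varepsilon$ on $(0,1)$.

Let $E_j$ be the set of samples with every $X$ below $b$, every $Y$ above $a$, and exactly $j$ observations in $(a,b)$. On $E_j$ we have $V\ge N-j$. So the type II error of $\phi$, and hence that of $\psi$, is $O(\varepsilon^{N-c+1})$. The joint density on $E_j$ is at least $2^{-N}\varepsilon^j$. Letting $\varepsilon\to0$ shows that $\psi=1$ almost everywhere on $E_j$ for each $j\le N-c$.

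Every tie-free sample with $V\ge c$ lies in one of these countably many sets. If $Y_{(1)}<X_{(m)}$, take $a$ just below $Y_{(1)}$ and $b$ just above $X_{(m)}$, so that $j=N-V$. Otherwise take $a,b$ between the samples, so that $j=0$.

Thus $\psi\ge\phi$ almost everywhere under $H^N$, and the size condition forces equality. Given $F$ and $G$, apply this with $H=(F+G)/2$. ∎

### Two estimates for $F\le G$

Work on the pooled scale. Put $K=G-F\ge0$ and $\bar K(z)=K(z)/\{z(1-z)\}$. We have

$$|f_1-g_1|=\frac{K(T_1)}{T_1},\qquad |f_2-g_2|\le\frac{K(T_2)+K(T_3)}{T_3-T_2},\qquad |f_3-g_3|=\frac{K(T_4)}{1-T_4}.$$

Consequently

$$\sum_{j=1}^3|f_j-g_j|\le\sum_{k=1}^4Q_k\bar K(T_k), \tag{A4}$$

where $Q_1=Q_4=1$, $Q_2=(1-T_2)/(T_3-T_2)$ and $Q_3=T_3/(T_3-T_2)$. Under $P_0$, the variables $1/Q_2$ and $1/Q_3$ are beta distributed with first parameter $L_2+1$. Each $Q_k$ is at least 1, is independent of $T_k$, and has mean at most $N/L_2$.

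**Lemma A.1.** *Let $F\le G$. For $1\le i<m-s$, let $\nu_i$ be binomial$(i,\bar\lambda K(z)/z)$ given $U_{(i+r+1)}=z$. Then*

$$\alpha-\beta_\phi(F,G)\ge\frac12\sum_i\sum_{j\ge1}P_0(B_r=i,\ V=c+j-1)\,P(\nu_i\ge j).$$

*Proof.* Generate the samples by applying $F^{-1}$ and $G^{-1}$ to uniform samples. Since $F(z)\le z\le G(z)$, the $X$'s move up and the $Y$'s move down, so neither $A_s$ nor $B_r$ increases.

In the uniform samples, condition on $B_r=i$ and on $V$. Then $z=Y_{(r+1)}$ is distributed as $U_{(i+r+1)}$. Since $i<m-s$, the $i$ values of $X$ below $z$ are, given $z$, a uniform sample on $(0,z)$. Those above $F(z)=z-\bar\lambda K(z)$ move above $z\ge G^{-1}(z)$. So $V$ falls by at least $\nu_i$. If it falls from $c+j-1$ to below $c$, then $\phi$ falls by at least $1/2$, by (3). ∎

The map $(X,Y)\mapsto(-Y,-X)$ preserves the relation $F\le G$ and exchanges the two counts. It gives a mirror image of the lemma for $A_s$.

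### Proof of Theorem 3.2

Write $c=i+j+2$ with $1\le i\le m-s-5$ and $1\le j\le n-r-5$. Take $d_1=d_3=1$ and the cell $W$ with

$$(x_1,y_1)=(i,r),\qquad u=XYY,\qquad v=XXY,\qquad (x_3,y_3)=(s,j).$$

Then $x_2,y_2\ge2$, so both neighbours are nonempty. Locating the thresholds gives

$$\begin{aligned}
W&:\quad B_r=i+1,&&A_s=j+1,\\
W^+&:\quad B_r=i+2,&&A_s\le j-1,\\
W^-&:\quad B_r\le i-1,&&A_s=j+2.
\end{aligned}$$

So $W$ is a peak. Use (5) with $\mathcal P=\{W\}$ and the plain weight. Theorem 2.1 gives the size and part 1.

For part 2, a common support makes $F$ and $G$ strictly increasing on the pooled scale. The $f_j,g_j$ are then positive continuous functions of $T$, and the measure $\Pi_{u,v}\,dP_0$ charges every nonempty open set of values of $T$. If $\Gamma=0$, it follows that

$$f_1f_3g_2^2=g_1g_3f_2^2\qquad\text{for all }0<T_1<T_2<T_3<T_4<1.$$

Varying $T_1$ alone shows that $F/G$ is constant on $(0,T_2)$. Letting $T_2\to1$ gives $F=G$.

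For part 3, let $F\le G$, and allow constants to depend on $m,n$. On the pooled scale $f$ and $g$ are bounded. The square in (A3) is a monomial in the $f_j,g_j$ times $(f_1f_3g_2^2-g_1g_3f_2^2)^2$, so it is at most $C\sum_j|f_j-g_j|$. Each $T_k$ has density at most $Cz^{L_1}(1-z)^{L_3}$. By (A4),

$$\Gamma\le C\int_0^1K(z)\,z^{L_1-1}(1-z)^{L_3-1}\,dz .$$

The event $\{B_r=i,\ V=c\}$ has positive null probability, and $i+r=L_1$. Its term in Lemma A.1, together with the mirror term for $\{A_s=j,\ V=c\}$, gives

$$\alpha-\beta_\phi\ge C^{-1}\int_0^1K(z)\{z^{L_1-1}(1-z)^N+z^N(1-z)^{L_3-1}\}\,dz .$$

Comparing the integrands separately on $z\le1/2$ and $z\ge1/2$ yields $\Gamma\le C(\alpha-\beta_\phi)$. For $\varepsilon\le1/C$ we obtain $\beta_\psi=\beta_\phi+\varepsilon\Gamma\le\alpha$. ∎

### Preliminaries for Section 4

Assume (6) and put $t=\sqrt r$. Then $r\asymp s\asymp\rho N$.

In a random arrangement of $x$ letters $X$ and $y$ letters $Y$, let $J$ be the number of $X$'s before the $k$-th $Y$. If $x\le Cy$, then

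$$EJ=\frac{kx}{y+1},\qquad E(J-EJ)^4\le Ck^2. \tag{A5}$$

Indeed, $J$ is binomial$(x,p)$ given a beta$(k,y+1-k)$ variable $p$. The conditional fourth central moment is at most $3(xp)^2+xp$, and $E(p-Ep)^4\le9k^2/(y+1)^4$.

By (A5), $E_0(V-\rho N)^4\le Ct^4$. Since $P_0(V\ge c-1)\ge\alpha$ and $P_0(V\le c)\ge1-\alpha$, Markov's inequality gives

$$|c-\rho N|\le Ct. \tag{A6}$$

Also $c\ge4$ for large $N$. To see this, note that $V\ge A_1+B_1$, and that for fixed $i,k$,

$$P_0(B_1=i,\ A_1=k)=(i+1)(k+1)\lambda^{i+2}\bar\lambda^{k+2}+o(1).$$

Hence $P_0(V\le2)\le6(\lambda\bar\lambda)^2+o(1)\le3/8+o(1)$. If $c\le3$, then $\alpha\ge5/16-o(1)$, contrary to (6).

### Proof of Theorem 4.1

Since $\Delta\le1$, we may assume that $r$ is large. Composing the tests with $H^{-1}$, take $H$ in (7) to be uniform. Let $\mathcal L=\prod f(X_i)\prod g(Y_j)$ and $\delta=r^{-1/4}$, so that $\delta^2=1/t$.

Let $m_1,n_1$ count the $X$'s and $Y$'s in $(0,\rho]$, and let $m_3,n_3$ count those in $(1-\rho,1)$. Define

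$$\xi=t^{-1}(m_1-\rho m,\ n_1-\rho n,\ m_3-\rho m,\ n_3-\rho n),\qquad |\xi|=\max_k|\xi_k|,$$

$$S=\xi_1-\frac mn\xi_2-\frac nm\xi_3+\xi_4+\frac{\rho N-c}{t},\qquad \mathcal E=\frac{V-c}{t}-S,\qquad \Theta=\min(1,\delta^2/S^2).$$

By (A6), $|S|\le C(1+|\xi|)$. We show that $\phi$ is close to the most powerful test $1\{S>0\}$ for one ordered alternative, and that every test as good as $\phi$ must be close to it too.

*Step 1: $S$ is seldom near zero.* We claim that, for each fixed $a>0$,

$$E_0[(1+\mathcal L^3)\Theta]\le C\delta,\qquad E_0[e^{a|\xi|}\Theta]\le C_a\delta,\qquad E_0e^{a|\xi|}\le C_a. \tag{A7}$$

Consider the weights $1$, $\mathcal L^3$ and $e^{\pm a\xi_k}$. Each has bounded $P_0$-mean, by (7) or by the binomial moment generating function. After normalization, each defines a law under which the $X$'s are i.i.d. and independent of the $Y$'s, with

$$P(X\le\rho)\ge\rho/C,\qquad P(X>\rho)\ge1/C.$$

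For the exponential weights this holds because the density changes by a bounded factor. For $\mathcal L^3$, the inequality $f^3-1-3(f-1)\ge2(f-1)^2$ gives $\int(f-1)^2\le M/N$. So $|F(\rho)-\rho|\le\sqrt{M\rho/N}\le\rho/2$ for large $r$, and Jensen's inequality gives $\int_0^\rho f^3\ge\rho/8$ and $\int_\rho^1f^3\ge(1-\rho)/8$.

Under each such law, the $X$-part of $S$ is a sum of i.i.d. terms bounded by $C/t$, with total variance at least $1/C$. The Berry–Esseen theorem gives $P(|S|\le z)\le C(z+1/t)$. Hence

$$E\Theta=\int_0^1P(|S|<\delta y^{-1/2})\,dy\le C\delta .$$

Since $e^{a|\xi|}\le\sum_{k,\pm}e^{\pm a\xi_k}$, this proves (A7).

*Step 2: the remainder.* For a small constant $\varepsilon_0>0$, on the event $|\xi|\le\varepsilon_0t$,

$$E_0[(|\mathcal E|+1/t)^4\mid\xi]\le C\delta^4(1+|\xi|)^8. \tag{A8}$$

To prove this, write

$$t\mathcal E=\Big\{B_r-m_1+\frac mn(n_1-\rho n)\Big\}+\Big\{A_s-n_3+\frac nm(m_3-\rho m)\Big\}.$$

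By symmetry it is enough to treat the first bracket.

- If $n_1\le r$, put $k=r+1-n_1$. Then $J=B_r-m_1$ counts the $X$'s in $(\rho,1-\rho]$ before the $k$-th $Y$ of that interval.
- If $n_1>r$, put $k=n_1-r$. Then $J=m_1-B_r$ counts the $X$'s in $(0,\rho]$ above the $k$-th largest $Y$ of that interval.

In both cases the bracket equals $\pm(J-km/n)+O(1)$, and $k\le Ct(1+|\xi|)$. Given $\xi$, the letters in the interval are randomly arranged. If $\varepsilon_0$ is small, their counts $x,y$ satisfy $k\le y$, $x\le Cy$ and

$$\Big|\frac{x}{y+1}-\frac mn\Big|\le\frac{C(1+|\xi|)}t .$$

By (A5), the bracket has conditional mean $O((1+|\xi|)^2)$ and conditional fourth central moment $O(t^2(1+|\xi|)^2)$. Dividing by $t^4$ gives (A8).

*Step 3: $\phi$ is nearly most powerful.* Put $\phi^*=1\{S>0\}$. By (3), $\phi\ne\phi^*$ implies $|S|\le|\mathcal E|+1/t$. On $|\xi|\le\varepsilon_0t$, Markov's inequality and (A8) give

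$$P_0(\phi\ne\phi^*\mid\xi)\le C(1+|\xi|)^8\min(1,\delta^4/S^4).$$

We also have $|e^S-1|\le C|S|e^{C|\xi|}$ and $|S|\min(1,\delta^4/S^4)\le\delta\Theta$. Therefore

$$E_0\big[|\phi-\phi^*|\,|e^S-1|\big]\le C\delta\,E_0[e^{C|\xi|}\Theta]+CE_0\big[e^{C|\xi|}1\{|\xi|>\varepsilon_0t\}\big]\le C\delta^2. \tag{A9}$$

The last step uses (A7) and $1\{|\xi|>\varepsilon_0t\}\le e^{|\xi|}/(\varepsilon_0t)$.

*Step 4: comparison with $\psi$.* Normalize $e^S\,dP_0$ to a probability. It is the law of two independent samples in which $X$ has a nonincreasing density and $Y$ a nondecreasing density, neither of them constant. So it belongs to $H_A$.

If $\psi$ is as good as $\phi$, then $E_0[(\psi-\phi)e^S]\ge0$ and $E_0(\psi-\phi)\le0$. Hence $E_0[(\psi-\phi)(e^S-1)]\ge0$. For every test $\psi'$ we have $(\phi^*-\psi')(e^S-1)=|\phi^*-\psi'|\,|e^S-1|$. It follows that the bound $C\delta^2$ in (A9) also holds with $\psi$ in place of $\phi$.

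Put $S'=\min(1,|S|)\le2|e^S-1|$. The triangle inequality gives $E_0[|\psi-\phi|S']\le C\delta^2$. Pointwise,

$$|\psi-\phi|\mathcal L\le\frac{|\psi-\phi|S'}{\delta}+\mathcal L\,1\{S'<\delta\mathcal L\},$$

and

$$\mathcal L\,1\{S'<\delta\mathcal L\}\le\min(\mathcal L,\ \delta^2\mathcal L^3/S'^2)\le(1+\mathcal L^3)(\Theta+\delta^2).$$

Taking expectations and using (A7) gives $\beta_\psi(F,G)-\beta_\phi(F,G)\le C\delta$. ∎

### A large family of peaks

For a word $u$, let $\pi(u)$ be its probability when letters are independent and equal to $X$ with probability $\lambda$.

**Lemma A.2.** *Assume (6) and $N\ge N_0$. One can choose the lengths, the steps $d_1,d_3=O(t)$ and a family $\mathcal P$ of peaks so that:*

*(a) $L_1,L_3=\rho N+O(t)$, $L_1,L_3\asymp r$, $L_2\asymp N$ and $\ell=O(t)$;*

*(b) every $W\in\mathcal P$, and each of its neighbours, satisfies $|x_j-\lambda L_j|\le Ct$ for $j=1,2,3$ and has null probability $\asymp r^{-1}\pi(u)\pi(v)$;*

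*(c) $\sum_{W\in\mathcal P}P_0(W)\ge C^{-1}r^{-1/4}$.*

*For $r$ larger than a constant $r_0$, the steps are $d_1=[\bar\lambda t]$ and $d_3=[\lambda t]$.*

*Proof.* Write $\mathrm{bin}(x;L)=\binom Lx\lambda^x\bar\lambda^{L-x}$. Every cell satisfies

$$P_0(W)=\pi(u)\pi(v)\,\frac{\prod_j\mathrm{bin}(x_j;L_j)}{\mathrm{bin}(m;N)} .$$

By Stirling's formula, $\mathrm{bin}(x;L)\asymp L^{-1/2}$ when $0\le x\le L$ and $|x-\lambda L|\le C\sqrt L$. So the probability statement in (b) follows from (a) and the bounds on the counts.

If $r\le r_0$, then $s$ and $c$ are bounded and $c\ge4$. The single peak in the proof of Theorem 3.2 then has all the required properties.

Now let $r>r_0$, with $r_0$ large. Set

$$\ell=[5t],\qquad L_1=[\rho N],\qquad L_3=c+r+s+2-\ell-L_1 .$$

Then (a) follows from (A6). Consider the integer pairs $(k,l)$ with

$$2t\le k/\bar\lambda\le3t,\qquad |k/\bar\lambda+l/\lambda-\ell|\le\sqrt t. \tag{A10}$$

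There are $\asymp t^{3/2}$ of them. Let $W(u,v,k,l)$ be the cell with $y_1=r+1-k$ and $x_3=s+1-l$. Its neighbours are $W(u,v,k\pm d_1,l\mp d_3)$. For all $u,v$, these three cells are nonempty and satisfy the count bounds in (b). Let $\mathcal P$ consist of all peaks $W(u,v,k,l)$ satisfying (A10).

Let $\sigma_k$ be the position of the $k$-th $Y$ in $u$. Let $\tau_l$ be the position of the $l$-th $X$ in $v$ read backwards. When both exist, every word in $W(u,v,k,l)$ has

$$V=(L_1+\sigma_k-r-1)+(L_3+\tau_l-s-1)=c+\sigma_k+\tau_l-\ell .$$

Regard $u$ and the reversed $v$ as the initial segments of two independent infinite sequences of letters with law $\pi$. The cell is a peak if

$$\sigma_k+\tau_l\ge\ell>\max(\sigma_{k+d_1}+\tau_{l-d_3},\ \sigma_{k-d_1}+\tau_{l+d_3}). \tag{A11}$$

This event forces all six positions to lie inside the windows.

The six variables

$$\sigma_{k-d_1},\quad\sigma_k-\sigma_{k-d_1},\quad\sigma_{k+d_1}-\sigma_k,\qquad \tau_{l-d_3},\quad\tau_l-\tau_{l-d_3},\quad\tau_{l+d_3}-\tau_l$$

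are independent. Each is a sum of $\asymp t$ independent geometric variables, of mean $1/\bar\lambda$ for the first three and $1/\lambda$ for the others. Centre them, divide by $\sqrt t$, and call the results $\zeta_1,\zeta_2,\zeta_3,\zeta_1',\zeta_2',\zeta_3'$. By the Berry–Esseen theorem, the event

$$\zeta_1,\zeta_2,\zeta_1',\zeta_2'\in[1,2],\qquad \zeta_3,\zeta_3'\le-9$$

has probability at least $1/C$.

By (A10) and $d_1/\bar\lambda-d_3/\lambda=O(1)$, each of the three sums in (A11) has mean within $2\sqrt t$ of $\ell$. On the displayed event, the first sum is therefore at least $\ell+2\sqrt t$, and the other two are at most $\ell-\sqrt t$. So (A11) has probability at least $1/C$ for each $(k,l)$. Summing gives

$$\sum_{W\in\mathcal P}P_0(W)\ge C^{-1}r^{-1}t^{3/2}=C^{-1}r^{-1/4}.\qquad∎$$

By (b), $\kappa\le C$ for this family. We may therefore take $\varepsilon$ in (5) to be a positive constant.

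### Proof of Theorem 4.2

Use the family of Lemma A.2 with the sign weight. In view of Theorems 2.1 and 4.1, only the lower bound on the gain remains. Transform the data by $F$, so that $f=1$.

We first show that every cell $W$ covered by Lemma A.2(b) satisfies

$$P_{F,G}(W)\ge C^{-1}P_0(W). \tag{A12}$$

Put $a_i=E_0\log g(U_{(i)})$, and let $p_i$ be the null probability, given $W$, that the $i$-th letter is $Y$. Jensen's inequality gives

$$\log\frac{P_{F,G}(W)}{P_0(W)}\ge\sum_ip_ia_i=n\int\log g+\sum_i(p_i-\bar\lambda)a_i .$$

We bound the terms on the right in turn.

- Since $g-1-\log g\le\{(g-1)^2+\log^2g\}/2$ and $\int(g-1)^2\le M/N$, the first term is at least $-C$.
- We have $\sum a_i^2\le N\int\log^2g\le M$. Over block $j$, $\sum(p_i-\bar\lambda)^2=(y_j-\bar\lambda L_j)^2/L_j\le C$. By Cauchy–Schwarz, the blocks contribute $O(1)$.
- The $a_i$ are monotone, so $a_i^2\min(i,N+1-i)\le M$. Thus $|a_i|\le C/t$ at each of the $O(t)$ window positions, and the windows also contribute $O(1)$.

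This proves (A12).

Let $\Omega$ be the event that $I_2$ contains $[\frac12-2\gamma,\frac12+2\gamma]$. We have $\sup|G(x)-x|\le C/\sqrt N$, and both $L_1+\ell$ and $L_3+\ell$ are at most $(\frac12-3\gamma)N+C\sqrt N$. Hoeffding's inequality gives $P_{F,G}(\Omega^c)\le2e^{-N/C}$ for large $N$. On $\Omega$, the success probability of the sign test satisfies

$$p-\frac12=\frac{\iint_{x<x',\ x,x'\in I_2}\{g(x')-g(x)\}\,dx\,dx'}{2|I_2|\int_{I_2}g}\ge\frac{\gamma^2}{2M\sqrt N}.$$

On the cells $W^+$ we have $\mu\asymp N$. By the normal approximation and monotonicity in $p$, the conditional mean of $\chi$ there is at least $1+1/C$ on $\Omega$. It is at least 1 off $\Omega$. Now (A2), (A12) and Lemma A.2 give

$$\beta_\psi-\beta_\phi\ge C^{-1}\Big\{\sum_{W\in\mathcal P}P_{F,G}(W^+)-2e^{-N/C}\Big\}\ge C^{-1}r^{-1/4}$$

for $N\ge N_0$. ∎

### Proof of Theorem 4.3

Use the family of Lemma A.2 with the plain weight, so that $\beta_\psi-\beta_\phi=\varepsilon\Gamma$. Now $r\asymp N$. Part 1 follows from Theorem 2.1.

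*Part 3.* Take $F$ uniform. By (A1) and (A3),

$$\Gamma=\sum_{W\in\mathcal P}E_{F,G}[(R+R^{-1}-2)1_W],\qquad R=g_1^{d_1}g_3^{d_3}g_2^{-d_1-d_3}.$$

By Hoeffding's inequality, outside an event of probability at most $Ce^{-\sqrt N/C}$, the points $T_1,T_2$ are within $N^{-1/4}$ of $\rho$, and $T_3,T_4$ are within $N^{-1/4}$ of $1-\rho$.

Let $h_1,h_2,h_3$ be the averages of $h(x)=-1-\log(1-x)$ over $(0,\rho)$, $(\rho,1-\rho)$ and $(1-\rho,1)$. Under (9), $G(x)=x+\theta N^{-1/2}\int_0^xh+O(1/N)$ uniformly in $x$. So, outside the exceptional event,

$$\log R=\theta\sqrt{r/N}\,(\bar\lambda h_1+\lambda h_3-h_2)+o(1).$$

The function $h$ is increasing and strictly convex, and $\lambda\ge1/2$. Hence $\bar\lambda h_1+\lambda h_3\ge(h_1+h_3)/2>h_2$, and $R+R^{-1}-2\ge1/C$. By (A12) and Lemma A.2(c), $\Gamma\ge C^{-1}N^{-1/4}$.

*Part 2.* It suffices to prove $\Gamma\le C(\alpha-\beta_\phi)$ for all $F\le G$, since $\varepsilon$ can then be reduced to a suitable constant. Work on the pooled scale, and put $\omega(z)=\min\{1,\sqrt N\,\bar K(z)\}$.

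We first bound $\Gamma$. Maximize $f_j^{x_j}g_j^{y_j}$ subject to $\lambda f_j+\bar\lambda g_j=1$, and bound the resulting Kullback–Leibler divergence by the chi-square divergence. For the cells in Lemma A.2(b), this gives

$$f_j^{x_j}g_j^{y_j}\le\exp\Big\{\frac{(x_j-\lambda L_j)^2}{\lambda\bar\lambda L_j}\Big\}\le C .$$

If $\sqrt N\sum_j|f_j-g_j|\le1$, then $|\log(Z_{W^+}/Z_{W^-})|\le C\sqrt N\sum_j|f_j-g_j|$. So the square in (A3) is always at most $C\min\{1,\sqrt N\sum_j|f_j-g_j|\}$.

Each pair $(u,v)$ occurs in at most $Cr$ peaks. Since $\lambda f+\bar\lambda g=1$,

$$\sum_{W\in\mathcal P}P_0(W)\Pi_{u,v}\le C\sum_{u,v}\pi(u)\pi(v)\Pi_{u,v}=C .$$

Using (A4) and the properties of the $Q_k$, we obtain

$$\Gamma\le C\sum_{k=1}^4E_0\,\omega(T_k). \tag{A13}$$

Next we bound $\alpha-\beta_\phi$ from below. Let $p=\rho N+O(\sqrt N)$ be the position of $T_1$ or $T_2$, and put $J=[\sqrt N]$. For $|q-p|\le J$ and $1\le j\le J$, set $i=q-r-1$ and $a=c+j-1-i$. Then $i=\rho m+O(\sqrt N)$ and $a=\rho n+O(\sqrt N)$. Counting words as in [4, Theorem 3.1] and applying Stirling's formula,

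$$P_0(B_r=i,\ A_s=a)=\binom{r+i}{r}\binom{s+a}{s}\binom{N-r-s-i-a-2}{n-r-a-1}\Big/\binom Nm\asymp\frac1N .$$

A binomial variable $\nu$ satisfies $E\min(\nu,J)\ge(1-e^{-1})\min(E\nu,J)$, as follows from $\min(\nu,J)\ge J\{1-(1-1/J)^\nu\}$. Apply this conditionally on $U_{(q)}$ in Lemma A.1. It gives

$$\alpha-\beta_\phi\ge\frac1{C\sqrt N}\sum_{|q-p|\le J}\int_0^1(1-z)\,\omega(z)\,b_q(z)\,dz,$$

where $b_q(z)=N\binom{N-1}{q-1}z^{q-1}(1-z)^{N-q}$ is the density of $U_{(q)}$.

For $q\in\{p,p+1\}$ and $0\le j<J$, comparison of the binomial coefficients gives $b_{q+j}b_{q-j}\ge b_q^2/C$, and hence $b_{q+j}+b_{q-j}\ge b_q/C$. Therefore

$$\frac{1-z}{\sqrt N}\sum_{|q-p|\le J}b_q(z)\ge\frac{(1-z)\{b_p(z)+b_{p+1}(z)\}}C=\frac{b_p(z)}C\Big(1-z+\frac{N-p}p\,z\Big)\ge\frac{b_p(z)}{C}.$$

Thus $\alpha-\beta_\phi\ge C^{-1}E_0\,\omega(T_k)$ for $k=1,2$. The mirror image of Lemma A.1 gives the same bound for $k=3,4$. With (A13), this yields $\Gamma\le C(\alpha-\beta_\phi)$. ∎
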